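# A Short Proof of the Risk Bound for Unsupervised Cross-Domain Mapping with IPMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, Benaim and Wolf bound the risk of a mapping learned from unpaired samples, up to sampling error, by three quantities: (i) its distance from the other outputs of the learning algorithm, (ii) the smallest discrepancy among these outputs, and (iii) an approximation error that involves the gradient of a discriminator.

We observe that the third quantity is the expected gradient norm of a convex function. The tangent inequality for this function produces all three terms together, and one application of McDiarmid's inequality completes the proof. The argument also gives explicit constants and removes the assumption that all outputs of the algorithm fit the data comparably well.

## 1. Introduction

In unsupervised cross-domain mapping, a learner receives independent samples from two domains and is asked to recover a function $y$ that maps the first to the second. Methods such as CycleGAN (Zhu et al., 2017) and DiscoGAN (Kim et al., 2017) train a generator whose outputs resemble the second sample. Many functions produce the same output distribution, so a good fit alone does not place the generator near $y$.

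Benaim et al. (2018) addressed this ambiguity by measuring how far apart two well-fitting hypotheses can be. Their bound is informative when one of these hypotheses is known to approximate $y$. Galanti et al. (2021), henceforth GBW, replaced this requirement with a weaker one: for some candidate $h$, the displacement $h-y$ should be close to the gradient of a smooth discriminator $d$. The resulting risk bound is their main theorem (Thm. 1 there).

The proof in GBW, which is the only one we know of, passes through six lemmas. It expands $d$ to second order, extracts the risk from the linear term, and estimates the cross term and the remainder. It then combines three generalization bounds by means of a perturbation inequality for integral probability metrics (IPMs) and a union bound. The same hypothesis appears in both the discrepancy and the approximation error, so an additional assumption is needed to separate the two.

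Our proof starts from the function
$$
z\mapsto \|z-h(x)\|^2+2d(z).
$$
The smoothness condition on $d$ makes it convex, and its gradient at $y(x)$ is twice the vector that defines the approximation error. When this error is small, $y(x)$ is nearly a minimizer. We may therefore compare it with $g(x)$ for *any* hypothesis $g$, in particular for one that fits the data best.

## 2. Contributions

1. We prove the main theorem of GBW from a tangent inequality (Lem. 2) and a single concentration step (Lem. 3). The only quoted result is McDiarmid's inequality.
2. Lem. 2 uses different hypotheses for the discrepancy and for the approximation error. Hence, the theorem holds for arbitrary algorithms, without the tolerance assumption of GBW.
3. The constants are explicit and are valid for all confidence levels $\delta\in(0,1)$.

Several ideas come from earlier work. The bound, and the idea of matching $h-y$ with the gradient of a discriminator, are due to GBW. The case $g=h$ of Lem. 2 follows from their Taylor estimate. Passing from the learned hypothesis to another candidate by a triangle inequality is due to Benaim et al. (2018). The convex function above is the proximal objective of Moreau (1965), and Lem. 2 is an inexact three-point inequality of the kind used for proximal methods (Rockafellar, 1976; Chen and Teboulle, 1993).

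Related convexity arguments bound the error of a learned optimal transport map by duality gaps (Hütter and Rigollet, 2021; Makkuva et al., 2020, Thm. 3.6; Tarasov et al., 2026). They use strongly convex potentials and an optimal target map, neither of which is required here. Lem. 3 is the classical argument for Rademacher bounds (Koltchinskii and Panchenko, 2000; Bartlett and Mendelson, 2002), applied once to a sum.

## 3. Background

### 3.1 Terminology and Notations

We write $\|\cdot\|$ for the Euclidean norm and $f\circ D$ for the law of $f(x)$ when $x\sim D$. A sample is identified with its empirical distribution. For $d\in C^2$, $\beta(d)$ is the supremum, over the domain of $d$, of the operator norm of its Hessian $\mathrm H_d$. The infimum of the empty set is $+\infty$. As is customary, all functions and suprema are taken to be measurable.

The risk between two functions is $R_D[f_1,f_2]:=\mathbb E_{x\sim D}\|f_1(x)-f_2(x)\|^2$. Since $\|u+v\|^2\le 2\|u\|^2+2\|v\|^2$, we have:
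$$
R_D[f_1,f_3]\le 2R_D[f_1,f_2]+2R_D[f_2,f_3]. \tag{1}
$$

### 3.2 IPMs and Concentration

Let $\mathcal C$ be a class of real-valued functions, called discriminators. As in GBW, it is closed under negation. Its IPM (Müller, 1997) is the non-negative quantity
$$
\rho_{\mathcal C}(D_1,D_2):=\sup_{d\in\mathcal C}\{\mathbb E_{D_1}d-\mathbb E_{D_2}d\}.
$$
For a class $\mathcal F$, a sample $\mathcal S=(x_1,\dots,x_n)$ and independent uniform signs $\sigma_i$, the empirical Rademacher complexity is
$$
\hat{\mathscr R}_{\mathcal S}(\mathcal F):=\frac2n\,\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\sigma_if(x_i)\Big|.
$$

**McDiarmid's inequality** (McDiarmid, 1989). Let $Z$ be a function of finitely many independent random variables. Assume that changing the $i$-th variable changes $Z$ by at most $c_i$. Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
Z\le \mathbb EZ+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_ic_i^2}. \tag{2}
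$$

## 4. Problem Setup

The distributions $D_A$ and $D_B$ are defined on $\mathcal X_A\subset\mathbb R^N$ and $\mathcal X_B\subset\mathbb R^M$. The target function $y:\mathcal X_A\to\mathcal X_B$ satisfies $y\circ D_A=D_B$. The learner observes independent samples $\mathcal S_A\sim D_A^{m_1}$ and $\mathcal S_B\sim D_B^{m_2}$, and we put $m:=\min(m_1,m_2)$.

Fix a hypothesis class $\mathcal H$. For each choice of hyperparameters $\omega\in\Omega$, the possible outputs of the algorithm form a set $\mathcal P_\omega=\mathcal P_\omega(\mathcal S_A,\mathcal S_B)\subset\mathcal H$. This set may depend on the samples in any way. We also use the classes
$$
\ell_{\mathcal H}:=\{x\mapsto\|h(x)-g(x)\|^2\mid g,h\in\mathcal H\},\qquad
\mathcal C\circ\mathcal H:=\{d\circ h\mid d\in\mathcal C,\ h\in\mathcal H\}.
$$

**The range of the hypotheses.** The hypotheses take values in a bounded convex set $\mathcal Y\supseteq\mathcal X_B$, on which the discriminators are defined. Let $L>0$ be an upper bound on its diameter.

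The choice $\mathcal Y=\mathcal X_B$ is the setting in which GBW argue: their lemmas take $h:\mathcal X_A\to\mathcal X_B$, and their sampling step uses a uniform bound on $\mathcal H$. Some restriction on the hypotheses is necessary. For instance, let both domains be $(0,1)$ with the uniform distribution, and take $y(x)=x$, $h_1(x)=1/x$, $\mathcal C=\{0\}$ and $\mathcal P_\omega=\mathcal H=\{y,h_1\}$. Then $h_1$ has infinite risk, while every term on the right of Eq. 4 below is finite.

## 5. Risk Bounds for Unsupervised Cross-Domain Mapping

### 5.1 Risk Bounds

The approximation error of GBW and the total Rademacher complexity are
$$
\begin{aligned}
\mathcal K(h,d;y)&:=\mathbb E_{x\sim D_A}\big\|\nabla d(y(x))-(h(x)-y(x))\big\|,\\
\hat{\mathscr R}&:=\hat{\mathscr R}_{\mathcal S_A}(\ell_{\mathcal H})+\hat{\mathscr R}_{\mathcal S_A}(\mathcal C\circ\mathcal H)+\hat{\mathscr R}_{\mathcal S_B}(\mathcal C).
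\end{aligned}
$$

**Theorem 1 (Cross-Domain Mapping with IPMs).** *In the setting of Sec. 4, let $\mathcal C\subset C^2$, and let $|d|\le U$ on $\mathcal Y$ for all $d\in\mathcal C$. Fix $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $\omega\in\Omega$ and $h_1\in\mathcal P_\omega$:*
$$
\begin{aligned}
R_{D_A}[h_1,y]\le{}&10\sup_{h_2\in\mathcal P_\omega}R_{\mathcal S_A}[h_1,h_2]
+4\inf_{g\in\mathcal P_\omega}\rho_{\mathcal C}(g\circ\mathcal S_A,\mathcal S_B)\\
&+4L\inf_{h\in\mathcal P_\omega}\inf_{\substack{d\in\mathcal C\\ \beta(d)\le1}}\mathcal K(h,d;y)
+4\hat{\mathscr R}+12(L^2+2U)\sqrt{\frac{\log(1/\delta)}{m}}.
\end{aligned}\tag{3}
$$

All terms are non-negative. Therefore, for every $c\ge1$, Eq. 3 gives the conclusion of Thm. 1 of GBW,
$$
\begin{aligned}
R_{D_A}[h_1,y]\lesssim{}&\sup_{h_2\in\mathcal P_\omega}R_{\mathcal S_A}[h_1,h_2]
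+c\inf_{h\in\mathcal P_\omega}\rho_{\mathcal C}(h\circ\mathcal S_A,\mathcal S_B)\\
&+\inf_{h\in\mathcal P_\omega}\inf_{\substack{d\in\mathcal C\\ \beta(d)\le1}}\mathcal K(h,d;y)
+\hat{\mathscr R}+\sqrt{\frac{\log(1/\delta)}{m}},
\end{aligned}\tag{4}
$$
where $\lesssim$ hides a factor that depends only on $L$ and $U$.

The proof is given in Secs. A.1 and A.2 of the Appendix. For hypotheses that leave $\mathcal X_B$, Sec. A.3 shows that it is still enough to bound the discriminators on $\mathcal X_B$.

### 5.2 Analyzing the Bound

**The tolerance constant.** The argument of GBW arrives at a joint infimum,
$$
\inf_{h\in\mathcal P_\omega}\Big\{\rho_{\mathcal C}(h\circ\mathcal S_A,\mathcal S_B)+\inf_d\mathcal K(h,d;y)\Big\}.
$$
To split it, they assume in their Sec. 4.3 that the discrepancy of every member of $\mathcal P_\omega$ is at most $c$ times the smallest one. In Lem. 2, the two terms are separate from the start. The price is the risk between two members of $\mathcal P_\omega$, which the first term of the bound already controls. Thus, one may take $c=1$ for every algorithm.

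**The confidence term.** Treating the three classes separately and taking a union bound leads to $\log(6/\delta)$, which is comparable to $\log(1/\delta)$ only when $\delta$ stays away from $1$. Concentrating the sum directly gives $\log(1/\delta)$ on the whole range.

**Regularity.** Nothing is assumed about the shape of $\mathcal X_A$. The condition $\beta(d)\le1$ enters the proof of Thm. 1 only through the one-sided inequality $\mathrm H_d\succeq-I$.

## 6. The Non-Unique Case

Let $\mathcal T$ be a set of target functions, each mapping $D_A$ to $D_B$. The event on which we prove Eq. 3 does not involve $y$, so Eq. 3 holds on it for all $y\in\mathcal T$ at once. Taking $\inf_{y\in\mathcal T}$ on both sides bounds the risk with respect to the nearest target, with the same constants and the same probability.

## 7. Conclusions

The approximation error of GBW measures how close $y(x)$ is to being a stationary point of a convex function. With this interpretation, their risk bound reduces to the fact that a convex function lies above its tangent planes. The tangent inequality holds at every point, so the hypothesis that fits the data can be chosen independently of the one that makes the approximation error small.

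## References

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

S. Benaim, T. Galanti, and L. Wolf. Estimating the success of unsupervised image to image translation. In *ECCV*, 2018. arXiv:1712.07886.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3(3):538–543, 1993.

T. Galanti, S. Benaim, and L. Wolf. Risk bounds for unsupervised cross-domain mapping with IPMs. *JMLR*, 22(90):1–42, 2021. Our numbering and comparisons refer to the preprint, arXiv:1807.08501.

J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 49(2), 2021. arXiv:1905.05828.

T. Kim, M. Cha, H. Kim, J. K. Lee, and J. Kim. Learning to discover cross-domain relations with generative adversarial networks. In *ICML*, 2017.

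V. Koltchinskii and D. Panchenko. Rademacher processes and bounding the risk of function learning. In *High Dimensional Probability II*, 2000.

A. V. Makkuva, A. Taghvaei, S. Oh, and J. D. Lee. Optimal transport mapping via input convex neural networks. In *ICML*, 2020. arXiv:1908.10962.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

A. Müller. Integral probability metrics and their generating classes of functions. *Adv. Appl. Probab.*, 29(2):429–443, 1997.

R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14(5):877–898, 1976.

R. Tarasov, P. Mokrov, M. Gazdieva, E. Burnaev, and A. Korotin. A statistical learning perspective on semi-dual adversarial neural optimal transport solvers. In *ICLR*, 2026. arXiv:2502.01310.

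J.-Y. Zhu, T. Park, P. Isola, and A. A. Efros. Unpaired image-to-image translation using cycle-consistent adversarial networks. In *ICCV*, 2017.

## Appendix A. Proofs of the Main Results

### A.1 Useful Lemmas

Both lemmas are stated under the assumptions of Thm. 1. The first is deterministic.

**Lemma 2.** *For all $g,h\in\mathcal H$ and all $d\in\mathcal C$ with $\beta(d)\le1$, we have:*
$$
R_{D_A}[h,y]\le R_{D_A}[h,g]+2\rho_{\mathcal C}(g\circ D_A,D_B)+2L\,\mathcal K(h,d;y).
$$

**Proof.** Fix $x$ and let $\phi(z):=\|z-h(x)\|^2+2d(z)$. Its Hessian is $2(I+\mathrm H_d)\succeq0$, so $\phi$ is convex on $\mathcal Y$. Hence,
$$
\phi(y(x))-\phi(g(x))\le\big\langle\nabla\phi(y(x)),\,y(x)-g(x)\big\rangle\le 2L\,\big\|\nabla d(y(x))-(h(x)-y(x))\big\|.
$$
Take expectations over $x\sim D_A$. The right side becomes $2L\,\mathcal K(h,d;y)$. Since $y\circ D_A=D_B$, the left side becomes
$$
R_{D_A}[h,y]-R_{D_A}[h,g]-2\big(\mathbb E_{g\circ D_A}d-\mathbb E_{D_B}d\big),
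$$
and the difference in parentheses is at most $\rho_{\mathcal C}(g\circ D_A,D_B)$. ∎

The second lemma controls the sampling error. Let $\Delta_1,\Delta_2,\Delta_3$ be the values of $\sup_{f\in\mathcal F}|\mathbb E_Df-\mathbb E_{\mathcal S}f|$ for
$$
(\mathcal F,D,\mathcal S)=(\ell_{\mathcal H},D_A,\mathcal S_A),\quad(\mathcal C\circ\mathcal H,D_A,\mathcal S_A),\quad(\mathcal C,D_B,\mathcal S_B),
$$
respectively.

**Lemma 3.** *Let $b:=L^2+2U$. With probability at least $1-\delta$, we have:*
$$
\Delta_1+\Delta_2+\Delta_3\le\hat{\mathscr R}+3b\sqrt{\log(1/\delta)/m}.
$$

**Proof.** Let $Z:=\Delta_1+\Delta_2+\Delta_3-\hat{\mathscr R}$. For the $j$-th triple, write $\mathcal S=(x_i)_{i\le n}$ and let $(x_i')_{i\le n}$ be an independent copy. By Jensen's inequality, the exchangeability of $x_i$ and $x_i'$, and the triangle inequality,
$$
\mathbb E\Delta_j\le\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\big(f(x_i')-f(x_i)\big)\Big|
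=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_i\big(f(x_i')-f(x_i)\big)\Big|
\le\mathbb E\hat{\mathscr R}_{\mathcal S}(\mathcal F).
$$
Thus, $\mathbb EZ\le0$.

If the members of $\mathcal F$ take values in an interval of length $a$, then replacing one sample point changes $\Delta_j$ by at most $a/n$ and $\hat{\mathscr R}_{\mathcal S}(\mathcal F)$ by at most $2a/n$. For the three classes, we may take $a=L^2$, $2U$ and $2U$. Therefore, replacing a point of $\mathcal S_A$ changes $Z$ by at most $3b/m_1$, and replacing a point of $\mathcal S_B$ changes it by at most $3b/m_2$. Now apply Eq. 2 with $\sum_ic_i^2=9b^2(1/m_1+1/m_2)\le18b^2/m$. ∎

### A.2 Proof of Thm. 1

Fix samples for which the inequality of Lem. 3 holds. Let $\omega\in\Omega$ and $h_1\in\mathcal P_\omega$, and put $r:=\sup_{h_2\in\mathcal P_\omega}R_{\mathcal S_A}[h_1,h_2]$. Take any $g,h\in\mathcal P_\omega$ and any $d\in\mathcal C$ with $\beta(d)\le1$. By Eq. 1, $R_{\mathcal S_A}[h,g]\le4r$. Using Eq. 1, then Lem. 2, and then the definitions of the $\Delta_j$, we have:
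$$
\begin{aligned}
R_{D_A}[h_1,y]&\le2R_{D_A}[h_1,h]+2R_{D_A}[h,y]\\
&\le2R_{D_A}[h_1,h]+2R_{D_A}[h,g]+4\rho_{\mathcal C}(g\circ D_A,D_B)+4L\,\mathcal K(h,d;y)\\
&\le2(r+\Delta_1)+2(4r+\Delta_1)+4\big(\rho_{\mathcal C}(g\circ\mathcal S_A,\mathcal S_B)+\Delta_2+\Delta_3\big)+4L\,\mathcal K(h,d;y)\\
&=10r+4\rho_{\mathcal C}(g\circ\mathcal S_A,\mathcal S_B)+4L\,\mathcal K(h,d;y)+4(\Delta_1+\Delta_2+\Delta_3).
\end{aligned}
$$
Bounding the last term by Lem. 3 and taking infima over $g$, $h$ and $d$ gives Eq. 3. ∎

### A.3 A Remark on Hypotheses That Leave the Target Domain

This remark is not needed when $\mathcal Y=\mathcal X_B$. Suppose that we only know $|d|\le U_0$ on $\mathcal X_B$ for all $d\in\mathcal C$. Then Eq. 3 holds with $U:=U_0+3L^2$.

To see this, let $\mathcal C'$ consist of those $d\in\mathcal C$ with $\beta(d)\le1$ and $\|\nabla d(v)\|\le2L$ for some $v\in\mathcal X_B$. This class is closed under negation and does not depend on the samples. Its members satisfy $\|\nabla d\|\le3L$ on $\mathcal Y$, and hence $|d|\le U$ on $\mathcal Y$.

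If $\mathcal C'$ is non-empty, apply Thm. 1 to it. Its IPM and Rademacher complexities are at most those of $\mathcal C$, so we obtain Eq. 3 with the infimum over $d$ restricted to $\mathcal C'$. Every remaining $d\in\mathcal C\setminus\mathcal C'$ with $\beta(d)\le1$ satisfies $\mathcal K(h,d;y)\ge2L-L=L$ for all $h$. For such $d$, the required inequality is immediate from $R_{D_A}[h_1,y]\le L^2\le L\,\mathcal K(h,d;y)$.
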